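# What Remains of the Root Bottleneck When Simplified BART Can Rotate Its Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplified BART samples a single regression tree using Grow and Prune moves. Its mixing time is exponential in the number of data points $n$, because it must discard its whole fit to replace the root split. Yet trees with different roots can have identical leaves. We ask how much of this bottleneck remains if the sampler may rotate the tree without altering its leaves. On a grid with $d\ge2$ features and $m\ge3$ levels, the worst-case mixing time becomes $n^{\Theta(m^{d-1}/d)}$, so the exponent is set by a cross-section of the grid. The upper bound holds for every bounded dataset. The lower bound persists when Change, Swap, and the published rotation and restructure moves are all added. For a signal with $s$ leaves the worst exponent is $\Theta(s)$, and for almost all leaf values the mixing time is bounded in $n$. Finally, the mixing time is polynomial in $n$ and $m$ jointly, on all bounded datasets, if and only if there is one feature and the prior has no depth penalty. The depth penalty alone creates a new root bottleneck.

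## 1 Introduction

Bayesian CART (Chipman et al., 1998) and its ensemble version BART (Chipman et al., 2010) attach posterior uncertainty to the predictions of decision trees. Both rely on Markov chains that edit a tree a little at a time. The uncertainty they report represents the posterior only if these chains mix.

Ronen et al. (2022) studied *simplified BART*, which uses one tree and only the Grow and Prune moves. They proved that its mixing time is $\exp(\Omega(n))$ for every nonconstant signal, provided there are two possible root splits. Their proof takes two trees that fit the signal and have different roots. Every path between these trees visits the tree with no splits, which fits badly.

Nothing in that proof prevents the two trees from having the same leaves. The chain may therefore spend exponential time moving between two descriptions of one partition. This raises our question: *if the sampler can move between such descriptions, what does it still cost to replace the root?*

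### 1.1 Prior work on mixing and rearranging trees

Several rearranging moves are in use. Gramacy and Lee (2008) rotate a parent and child that split on the same feature. Wu et al. (2007) rebuild a tree while keeping its partition of the observations. Pratola (2016) proposes a more general rotation that also cuts and merges subtrees. These papers support their moves empirically, and we know of no mixing time bounds for the resulting samplers.

The closest upper bounds come from two papers. Kim and Ročková (2023) prove polynomial mixing for one feature with dyadic splits, under assumptions on the signal. Their model has only one possible root split. Tan et al. (2024) prove bounds that are constant or subpolynomial in $n$ for additive signals, using a marginalized ensemble sampler with more trees, larger moves, or tempering. They also point out that tree structures are not identifiable, and for that reason state their lower bounds for hitting times. We keep the mixing time and let the sampler move between equivalent trees.

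Without data, the rotation walk on uniform binary trees mixes in polynomial time (McShine & Tetali, 1999; Eppstein & Frishberg, 2022). Flip chains on equal-area rectangular dissections can be fast or slow (Cannon et al., 2015).

### 1.2 The samplers we compare

**Table 1.** Mixing times in $n$ on a fixed grid with $d\ge2$ and $m\ge3$. The first row is due to Ronen et al. (2022).

| Moves | Generic nonconstant tree signal | Worst signal |
|---|---|---|
| Grow, Prune | $e^{\Omega(n)}$ | $e^{\Omega(n)}$ |
| Grow, Prune, Rotate | $O(1)$ | $n^{\Theta(m^{d-1}/d)}$ |
| Also Change, Swap, and the moves of Section 1.1 | $O(1)$ | $n^{\Theta(m^{d-1}/d)}$ |

### 1.3 Our contributions

1. **A surface law.** We determine the order of the worst-case exponent of $n$, with absolute constants (Theorem 1). The lower bound allows arbitrary updates below the root, including exact resampling of both subtrees.

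2. **Dependence on the signal.** For a signal with $s$ leaves, the exponent is at most $2(s-1)$ on any grid, and it can be at least $(s-1)/18$. It is zero for almost every choice of leaf values (Theorem 2). Additivity is not required.

3. **Growing grids.** We identify exactly when the mixing time is polynomial in both $n$ and $m$ (Theorem 3). The positive case allows arbitrary split points and makes no assumption on the signal.

## 2 Preliminaries

### 2.1 The Bayesian model

We use the model of Ronen et al. (2022).

**Parameter space.** The feature space is $[m]^d$, where $[m]=\{1,\dots,m\}$ and $m\ge2$. A *box* is a product of integer intervals. A split $c=(v,\tau)$ separates $\{x_v\le\tau\}$ from $\{x_v>\tau\}$, and it *cuts* a box that meets both sides. In a tree, the split at each internal node must cut that node's box. Leaves need not contain data.

Let $\Omega$ be the set of trees and $|T|$ the number of leaves of $T$. We write $c(T_1,T_2)$ for the tree with root split $c$ and subtrees $T_1,T_2$. A tree is *full* if its leaves are single points. The restriction $T|_B$ is obtained by intersecting every node with the box $B$, deleting empty nodes, and suppressing nodes with one child. It has at most $|T|$ leaves.

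**Prior for the tree.** A node at depth $\delta$ with more than one point is split with probability $\alpha(1+\delta)^{-\beta}$, where $0<\alpha<1$ and $\beta\ge0$. The feature and then the threshold are uniform among those available.

**Likelihood.** Leaf values are independent $N(0,\sigma^2)$, and the noise is modeled as $N(0,a\sigma^2)$. Both $a$ and $\sigma$ are fixed. Up to a factor independent of $T$, the marginal likelihood is $w(T)=\prod_L w(L)$, a product over leaves, with

$$
w(L)=\Big(1+\frac{n_L}{a}\Big)^{-1/2}\exp\Big(\frac{n_L^2\,\bar y_L^2}{2a\sigma^2(n_L+a)}\Big).
$$

Here $n_L$ and $\bar y_L$ are the count and mean response in $L$, and $w(L)=1$ if $n_L=0$. The posterior on $\Omega$ is denoted by $\pi$.

### 2.2 Simplified BART with rotations

A **Rotate** move applies one of the following replacements, in either direction, at any node:

$$
\begin{aligned}
c(c'(T_1,T_2),T_3)&\;\longleftrightarrow\;c'(T_1,c(T_2,T_3))&&\text{if $c,c'$ use the same feature},\\
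c(c'(T_1,T_2),c'(T_3,T_4))&\;\longleftrightarrow\;c'(c(T_1,T_3),c(T_2,T_4))&&\text{otherwise}.
\end{aligned}
$$

The first is the rotation of Gramacy and Lee (2008). The second is the case of Swap in Chipman et al. (1998) where both children have the same split. Neither changes the leaves, so neither changes $w$.

Our chain $Q$ stays put with probability $1/2$. Otherwise it chooses Grow, Prune or Rotate with equal probabilities:

- Grow picks a uniform leaf and draws a split as in the prior.
- Prune merges a uniform pair of sibling leaves.
- Rotate picks a uniform available replacement.

Impossible proposals are rejected, and the rest pass through the Metropolis–Hastings filter. Thus trees one move apart satisfy

$$
\pi(T)\,Q(T'\mid T)\ge\psi\min\{\pi(T),\pi(T')\} \tag{1}
$$

for some $\psi=\psi(m,d)>0$. When $d=1$ we may take $\psi=1/(6m^2)$. Our upper bounds use only (1), reversibility and laziness. They therefore survive mixing in further reversible moves with fixed probabilities.

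### 2.3 Root-local samplers

Our lower bounds on fixed grids apply to a larger class. Call a Markov chain with stationary law $\pi$ *root-local* if every possible transition $T\to T'$ between nontrivial trees with different root splits satisfies one of these conditions:

- **(i)** $T$ and $T'$ have the same leaves.
- **(ii)** The root split of $T'$ labels a child of the root of $T$.
- **(iii)** The root split of $T$ does not occur in $T'$.

The chain may depend on the data in any way and need not be reversible.

Condition (i) covers Rotate. It also covers the restructure move of Wu et al. (2007) once every grid point has been observed. Condition (ii) covers Swap and the rotation of Pratola (2016). Condition (iii) covers Change, because a root split cannot recur lower in the tree.

## 3 Mixing Time Bounds on a Fixed Grid

**Notation.** The mixing time $t_{mix}$ is the first time at which the chain is within total variation distance $1/4$ of $\pi$ from every starting tree. We always assume $|y_i|\le K$.

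In probabilistic statements the data are i.i.d., $\mathbf x$ has full support, and $f_0(\mathbf x)=\mathbb E\{y\mid\mathbf x\}$. The symbols $O_P,\Omega_P,\Theta_P$ denote orders in probability as $n\to\infty$ with everything else fixed. In this section, $C$ may depend on $m,d,K$ and the hyperparameters.

A tree is *correct* if $f_0$ is constant on each leaf. Let $s=s(f_0)$ be the least number of leaves of a correct tree. A *path* is a sequence of Grow, Prune and Rotate moves.

### 3.1 The worst case

**Theorem 1 (Surface law).** *Let $d\ge2$.*

*(a) For every dataset, $Q$ satisfies $t_{mix}\le C\,n^{128\,m^{d-1}/d}$.*

*(b) Let $m\ge3$ and $\kappa=\lfloor m^{d-1}/(25d)\rfloor$. There is an $f_0$ for which every root-local sampler satisfies $t_{mix}=\Omega_P(n^{\kappa/2})$.*

With rotations, the chain can install a new root before removing the old one. It extends the new split across the grid and then rotates it upward. No fit is lost, but each leaf that gets cut can cost a factor of order $\sqrt n$. Part (b) shows that for some signals a cost of this order is unavoidable.

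We first bound the cost of one split. Lemma 1 is a one-split version of the link between likelihood and impurity in Ronen et al. (2022). Call a Grow move *neutral* if $f_0$ has the same population mean on the two new leaves. Proofs of the lemmas are in the Appendix.

**Lemma 1 (Cost of a split).** *Let $\lambda=e^{K^2/\sigma^2}\sqrt{1+n/a}$.*

*(a) A Grow move whose new leaves have counts $n_1,n_2$ and means $\bar y_1,\bar y_2$ multiplies $w$ by at least $e^G/\lambda$, where*

$$
G=\frac{n_1n_2}{n_1+n_2}\cdot\frac{(\bar y_1-\bar y_2)^2}{2a\sigma^2}\ge0,
$$

*and $G=0$ if either count is zero.*

*(b) A neutral Grow multiplies $w$ by $\Theta_P(n^{-1/2})$. There is an $\eta>0$ such that, with probability tending to one, every other Grow multiplies $w$ by at least $e^{\eta n}$.*

*(c) A correct tree has $\pi(T)=\Theta_P(n^{-(|T|-s)/2})$. An incorrect tree has $\pi(T)=O_P(e^{-\eta n/2})$.*

**Lemma 2 (Promotion).** *Let $T$ be a tree on a box that $c$ cuts into $B'$ and $B''$. Apply $c$ by a Grow move to each leaf that it cuts. Then Rotate moves lead to $c(T|_{B'},T|_{B''})$.*

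We call this path the *promotion* of $c$. The next two lemmas convert paths and bottlenecks into mixing bounds. The first is in the spirit of Holley and Stroock (1988).

**Lemma 3 (Paths and mixing time).** *Suppose that any two trees $T,T'$ are joined by a path on which $w\ge\min\{w(T),w(T')\}/R$. Then $Q$ has $t_{mix}\le CR$.*

**Lemma 4 (Bottlenecks and mixing time).** *Let $S,\mathcal B\subset\Omega$. If a chain with stationary law $\pi$ has no transition from $S\setminus\mathcal B$ to $S^c\setminus\mathcal B$, then*

$$
t_{mix}\ge\frac{\min\{\pi(S),\pi(S^c)\}}{8\,\pi(\mathcal B)}.
$$

Promoting a well-chosen split in both trees and then recursing gives the following paths.

**Lemma 5 (Paths of surface cost).** *For $d\ge2$, the hypothesis of Lemma 3 holds with $R=\lambda^{256\,m^{d-1}/d}$.*

For the lower bound we build a signal out of *rods*. A rod is a set of at least two consecutive points on an axis-parallel line. Given disjoint rods, the *pieces* are the rods and the remaining single points. Let $f_0$ be constant on each piece, with different values on different pieces.

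A *link* is a pair of adjacent points in one rod. A tree *breaks* a link if it puts the two points in different leaves. Every leaf of a correct tree lies in one piece, so a correct tree satisfies

$$
|T|=\#\{\text{pieces}\}+\#\{\text{links broken by }T\}. \tag{2}
$$

**Lemma 6 (Pinwheels).** *Let $d\ge2$, $m\ge3$ and $\kappa=\lfloor m^{d-1}/(25d)\rfloor\ge1$. There is a family of disjoint rods such that:*

1. *each split on feature 1 cuts at least $\kappa$ rods and fewer than $m^{d-1}$;*
2. *each split on another feature cuts at least $2\kappa$ rods;*
3. *there are two correct trees with different roots that each break exactly $\kappa$ links.*

*For any $\kappa\ge1$, such a family also exists on $[4\kappa+1]^2$, with exactly $8\kappa+1$ pieces.*

**Proof of Theorem 1.** Part (a) follows from Lemmas 3 and 5.

For (b) we may assume $\kappa\ge1$. Take the signal given by Lemma 6. Every root split breaks at least $\kappa$ links, so by (2) and property 3 the smallest correct trees break exactly $\kappa$.

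Call a tree *good* if it is correct and breaks fewer than $2\kappa$ links. Let $\mathcal B$ consist of all other trees. Lemma 1(c) gives $\pi(\mathcal B)=O_P(n^{-\kappa/2})$. By property 2, the root of a good tree splits on feature 1.

Suppose a root-local sampler can move from a good tree $T$ with root $c$ to a good tree $T'$ with root $c'\ne c$. We rule out each condition of Section 2.3.

- Under (i), neither $c$ nor $c'$ cuts a leaf of $T$. No link straddles both splits, so $T$ breaks at least $2\kappa$ links.
- Under (ii), $c'$ is parallel to $c$ and labels a child of the root. Again neither split cuts a leaf of $T$, and $T$ breaks at least $2\kappa$ links.
- Under (iii), use property 1. One of the $m^{d-1}$ adjacent pairs straddling $c$ is not a link, so $f_0$ differs at its two points. Only $c$ can separate these points, so $T'$ is incorrect.

Hence no such transition exists. Let $S$ be the set of trees sharing the root of the first tree in property 3. Both $S$ and $S^c$ contain a smallest correct tree, so both have mass $\Omega_P(1)$. Lemma 4 completes the proof. ∎

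### 3.2 Signals with few leaves

The exponent in Theorem 1 is large on a fine grid. For a simple signal it can be bounded without reference to the grid, even when the chain starts from a very large tree.

**Theorem 2 (Dependence on the signal).**

*(a) For every $d$, $m$ and $f_0$, the chain $Q$ satisfies $t_{mix}=O_P(n^{2(s-1)})$.*

*(b) For each $s\in\{10,19,28,\dots\}$ there is a signal on a two-dimensional grid with $s(f_0)=s$ for which every root-local sampler satisfies $t_{mix}=\Omega_P(n^{(s-1)/18})$.*

*(c) Fix a tree $T^\star$ and the law of $\mathbf x$. Let $f_0$ take the value $\theta_j$ on leaf $j$ of $T^\star$. For Lebesgue-almost every $\theta$, the chain $Q$ satisfies $t_{mix}\le C$ with probability tending to one.*

Part (c) gives the sharpest contrast with Ronen et al. (2022). For a generic tree signal, a move that never changes the likelihood takes the mixing time from exponential to bounded.

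For part (a), promoting the true root directly could double the size of the starting tree. The next lemma avoids this.

**Lemma 7 (Short detours).** *Let $T,T^\star$ be correct trees on a box, where $T^\star$ has the least possible number $s$ of leaves. They are joined by a path of correct trees with at most $|T|+4(s-1)$ leaves.*

**Proof of Theorem 2.** To apply Lemma 3, it suffices to join every $T$ to one fixed tree by a path on which $w\ge w(T)/R$.

(a) Fix a smallest correct tree $T^\star$. If $f_0$ is nonconstant on a leaf $L$ of $T$, grow $T^\star|_L$ inside $L$. This takes at most $s-1$ moves, and at least one of them is not neutral. By Lemma 1, $w$ falls by a factor of at most $\lambda^{s-1}$ along the way. With probability tending to one, it ends above its starting value.

Repeat this until the tree is correct, and then follow Lemma 7. By Lemma 1(c), that stage loses a factor $O_P(n^{2(s-1)})$. Since $\Omega$ is finite, these estimates hold for all $T$ simultaneously.

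(b) Apply the proof of Theorem 1(b) to the second family in Lemma 6. By (2), it has $s=9\kappa+1$.

(c) Let $B$ be a box not contained in a leaf of $T^\star$. The split at the deepest node of $T^\star$ containing $B$ cuts $B$. The two resulting parts meet disjoint sets of leaves of $T^\star$, so the difference of their population means is a nonzero linear function of $\theta$. There are finitely many boxes. For almost every $\theta$, each such box therefore admits a Grow that is not neutral.

From any $T$, make such moves until every leaf lies inside a leaf of $T^\star$. The root split of $T^\star$ now cuts no leaf, so its promotion uses only rotations. Continue recursively in the two subtrees until $T^\star$ forms the top of the tree. Then prune the remaining splits, all of which are neutral.

By Lemma 1(b), with probability tending to one, no step of any of these paths decreases $w$. Lemma 3 applies with $R=1$. ∎

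## 4 Mixing Time Bounds on Growing Grids

For continuous features, the number of thresholds can grow with the sample. We now track the dependence on $m$. In this section, constants depend only on $K>0$, the hyperparameters, and the exponent $\gamma$ below.

**Theorem 3 (Fully polynomial mixing).** *Fix $d$, $K$ and the hyperparameters. The mixing time of $Q$ is bounded by a polynomial in $(n,m)$, uniformly over datasets, if and only if $d=1$ and $\beta=0$. More precisely, let $d=1$.*

*(a) If $\beta=0$, every dataset satisfies $t_{mix}\le C\,m^8n^{3/2}(n+m\log m)$.*

*(b) If $\beta>0$ and $0<\gamma<1$, then for infinitely many $m$ there is a dataset with $n=m^3$ and $t_{mix}\ge\exp(m^\gamma)$.*

One continuous feature with thresholds at its observed values has $m\le n$. In that case (a) is polynomial in $n$ alone.

Part (b) includes the default value $\beta=2$. In its proof, the posterior concentrates on trees that all have the same likelihood. The prior forces the top of a large tree to be balanced, and a rotation at the root cannot have balanced trees at both ends.

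For $d=1$ we identify a split with its threshold $k\in[m-1]$. Part (a) rests on the fact that promotion cannot send much mass through any one tree.

**Lemma 8 (Congestion of promotion).** *Let $d=1$, $\beta=0$ and $\Gamma=m\big(1+\frac{\lambda}{\alpha(1-\alpha)}\big)$. For every threshold $k$ and tree $U$,*

$$
\pi\{T:\text{the promotion of $k$ from $T$ visits $U$}\}\le\Gamma\,\pi(U).
$$

For part (b), call a full tree *lopsided* if it or its mirror image has the form $c(c'(T_1,T_2),T_3)$ with $|T_1|\ge|T_3|$. Let $F(m)$ be the prior probability that a tree on $[m]$ is full.

**Lemma 9 (Lopsided trees are rare).** *Let $d=1$, $\beta>0$ and $0<\gamma<1$. Then $F(m)\ge e^{-Cm\log m}$. For infinitely many odd $m$, the lopsided trees have prior mass at most $e^{-2m^\gamma}F(m)$.*

**Proof of Theorem 3.** For $d\ge2$, the exponent in Theorem 1(b) is unbounded in $m$, so no polynomial bound exists. It remains to prove (a) and (b).

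(a) We use canonical paths (Jerrum & Sinclair, 1989). Draw $T,T'$ independently from $\pi$. Set $H_0=T$, $H_m=T'$, and

$$
H_k=k\big(T'|_{[1,k]},\,T|_{[k+1,m]}\big),\qquad 1\le k<m.
$$

Promoting $k$ produces the restrictions to the two sides of $k$. Lemma 8 therefore gives

$$
\begin{aligned}
\Pr\{H_k=k(U_1,U_2)\}
&\le\Gamma^2\,\pi\{\text{root }k,\ \text{left subtree }U_1\}\;\pi\{\text{root }k,\ \text{right subtree }U_2\}\\
&\le\Gamma^2\,\pi(k(U_1,U_2)).
\end{aligned}
$$

The second line holds because the two subtrees are independent under $\pi$ given the root. Thus every $H_k$ has law at most $\Gamma^2\pi$.

Promoting $1$ from $H_0$ gives $H_1$, and promoting $m-1$ from $H_m$ gives $H_{m-1}$. For $1\le k\le m-2$, promote $k+1$ from $H_k$ and promote $k$ from $H_{k+1}$. Both results are built from the three subtrees $T'|_{[1,k]}$, $\{k+1\}$ and $T|_{[k+2,m]}$, and they differ by one rotation.

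Joining these segments and erasing loops gives a path from $T$ to $T'$ of length at most $2m^2$. Each of its states lies on one of at most $2m$ promotions, each started from some $H_k$. By Lemma 8 again, the path visits a given $U$ with probability at most $2m\Gamma^3\pi(U)$.

For any $g:\Omega\to\mathbb R$, the Cauchy–Schwarz inequality and (1) now give

$$
\begin{aligned}
\operatorname{Var}_\pi g=\tfrac12\mathbb E\,(g(T)-g(T'))^2
&\le2m^3\Gamma^3\sum_{\{U,U'\}}\min\{\pi(U),\pi(U')\}\,(g(U)-g(U'))^2\\
&\le12m^5\Gamma^3\sum_{\{U,U'\}}\pi(U)Q(U'\mid U)\,(g(U)-g(U'))^2,
\end{aligned}
$$

where the sums run over pairs one move apart. Hence the relaxation time satisfies $t_{rel}\le12m^5\Gamma^3\le Cm^8n^{3/2}$.

Every tree has prior mass at least $(\alpha(1-\alpha)/m)^m$, and

$$
-\frac{n}{2a}\le\log w(T)\le\frac{nK^2}{2a\sigma^2}.
$$

So $\log(1/\pi_{\min})\le C(n+m\log m)$. The claim follows from the bound $t_{mix}\le\lceil t_{rel}\log(4/\pi_{\min})\rceil$ for lazy reversible chains (Levin et al., 2009, Theorem 12.3).

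(b) Take a large odd $m$ from Lemma 9. At each point $x$, place $m^2$ observations with response $K(-1)^x$.

All full trees have the same likelihood. Any other tree can be grown into a full tree in at most $m$ moves. The last move splits a two-point leaf and has $G=K^2m^2/(a\sigma^2)$. By Lemma 1(a),

$$
\pi\{\text{not full}\}\le\lambda^m e^{-K^2m^2/(a\sigma^2)}/F(m)=e^{-\Omega(m^2)}.
$$

Let $\mathcal B$ consist of the trees that are lopsided or not full. Conditional on being full, the posterior equals the prior, so $\pi(\mathcal B)\le2e^{-2m^\gamma}$.

A move between full trees that changes the root is a rotation between $c(c'(T_1,T_2),T_3)$ and $c'(T_1,c(T_2,T_3))$. The first tree is lopsided if $|T_1|\ge|T_3|$, and the second is lopsided otherwise. So every move that changes the root has an endpoint in $\mathcal B$.

Let $S$ be the set of trees with root threshold below $m/2$. Since $m$ is odd, reflection exchanges the full trees in $S$ with those in $S^c$. Hence $\pi(S)=1/2+o(1)$, and Lemma 4 gives $t_{mix}\ge e^{m^\gamma}$ for large $m$. ∎

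## 5 Discussion

The difficulty of replacing the root has three separate sources. The exponential cost in $n$ comes from having to dismantle the fit, and rotations remove it for every bounded dataset. A polynomial cost comes from the extra leaves needed to hold two roots at once. It vanishes for generic tree signals and has surface order in the worst case. A third cost comes from the depth penalty and appears when the tree is large.

Our lower bounds concern Markov chain samplers. For fixed $d$, a single-tree posterior can be sampled exactly by recursion over boxes and depths, in the manner of Wong and Ma (2010). We have not optimized any exponent, and the multiplicative constants in Theorems 1 and 2 can grow rapidly with the grid.

**Future directions.** The pinwheel signals are constructed for each grid. We do not know whether a fixed smooth signal produces a surface-order barrier as the grid is refined. Theorem 3(b) is proved for $Q$, and a restructure move could cross that bottleneck. Whether such a move gives fully polynomial mixing for one feature and $\beta>0$ remains open.

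## A Appendix

### A.1 Proof details for Section 3

#### A.1.1 Proof of Lemma 1 (Cost of a split)

For each leaf,

$$
0\le n_L\bar y_L^2-\frac{n_L^2\bar y_L^2}{n_L+a}\le aK^2.
$$

A Grow move therefore changes $\log w$ by

$$
G-\frac12\log\frac{(1+n_1/a)(1+n_2/a)}{1+(n_1+n_2)/a}+\varepsilon,\qquad|\varepsilon|\le K^2/\sigma^2.
$$

The fraction is at most $1+n/a$, which proves (a).

For i.i.d. data with full support, the middle term is $-\frac12\log n+O_P(1)$. If the move is neutral, the central limit theorem gives $G=O_P(1)$. Otherwise $G/n$ converges to a positive constant. There are finitely many moves, so (b) follows.

For (c), grow $T$ into a full tree in $m^d-|T|$ moves. All these moves are neutral exactly when $T$ is correct. Full trees share one value of $w$, and the prior is positive and independent of $n$. Applying (b) and normalizing proves the claim. ∎

#### A.1.2 Proof of Lemma 2 (Promotion)

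This combines the move-to-root operation of Allen and Munro (1978) with the cutting of subtrees used by Pratola (2016).

Induct on $T$. If $T$ is a leaf, one Grow suffices. If its root is $c$, there is nothing to do. Otherwise let $c'$ be its root.

If $c$ and $c'$ use the same feature, then $c$ cuts exactly one child. Promote $c$ in that child and apply the first Rotate rule. If they use different features, then $c$ cuts both children. Promote it in both and apply the second rule.

In each case the result is $c(T|_{B'},T|_{B''})$. Rotations do not alter leaves, so all the Grow moves can be made first. ∎

#### A.1.3 Proof of Lemma 3 (Paths and mixing time)

Prior ratios are bounded. After multiplying $R$ by a constant, we may assume the hypothesis with $\pi$ in place of $w$. List the states as $x_1,\dots,x_N$ in order of nonincreasing mass.

Fix $x=x_i$ with $i>1$, and let $D=\{x_1,\dots,x_{i-1}\}$. Let $g(u,v)$ be the expected number of visits to $v$ before hitting $D$, starting from $u$. For $v\notin D$, reversibility gives

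$$
g(x,v)=\frac{\pi(v)}{\pi(x)}\,g(v,x)\le g(x,x).
$$

In the network with conductances $\pi(u)Q(v\mid u)$, the quantity $g(x,x)$ equals $\pi(x)$ times the effective resistance from $x$ to $D$ (Levin et al., 2009, Lemma 9.6). Take the assumed path from $x$ to $x_1$ and erase its loops. By (1), its resistance is at most $NR/(\psi\pi(x))$. Summing over $v$, the expected time to reach $D$ from $x$ is at most $N^2R/\psi$.

Iterating, the expected time to reach $x_1$ from any state is at most $t_0=N^3R/\psi$. A lazy reversible chain has nonnegative eigenvalues, so $Q^t(x_1\mid x_1)\ge\pi(x_1)\ge1/N$ for all $t$. Markov's inequality now gives $Q^{\lceil2t_0\rceil}(x_1\mid u)\ge1/(2N)$ for every $u$.

This common mass contracts total variation distance by a factor $1-1/(2N)$ every $\lceil2t_0\rceil$ steps. Hence $t_{mix}\le3N\lceil2t_0\rceil$. ∎

#### A.1.4 Proof of Lemma 4 (Bottlenecks and mixing time)

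Let $\phi$ be the stationary probability of a step from $S$ to $S^c$. By stationarity, it equals that of a step from $S^c$ to $S$. The bottleneck bound (Levin et al., 2009, Theorem 7.3), which does not require reversibility, states that $t_{mix}\ge\min\{\pi(S),\pi(S^c)\}/(4\phi)$. Every step from $S$ to $S^c$ starts or ends in $\mathcal B$, so $\phi\le2\pi(\mathcal B)$. ∎

#### A.1.5 Proof of Lemma 5 (Paths of surface cost)

Put

$$
h(\nu)=32\sum_{j=1}^{d-1}\frac{\nu^{j/d}}{j}.
$$

We show by induction on $\nu$ that any two trees $T,T'$ on a box with $\nu$ points are joined by a path on which $w\ge\lambda^{-h(\nu)}\min\{w(T),w(T')\}$. The case $\nu=1$ is trivial.

*Step 1: A balanced split that cuts few leaves.* If the box has side lengths $\ell_1,\dots,\ell_d$, it is cut by $P=\sum_j(\ell_j-1)$ splits. The AM–GM inequality gives $P\ge d(\nu^{1/d}-1)$.

Call a split balanced if each side has at most $3\nu/4$ points. At most $(\ell_j-1)/4$ thresholds at each end of side $j$ are unbalanced. So at least $P/2$ splits are balanced.

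A leaf with side lengths $k_j$ is cut by $\sum_j(k_j-1)\le\prod_jk_j-1$ splits. Summed over the leaves of both trees, this is at most $2(\nu-1)$. Some balanced split $c$ therefore cuts at most

$$
\frac{4(\nu-1)}{P}\le\frac4d\sum_{j=0}^{d-1}\nu^{j/d}\le\frac8d\sum_{j=1}^{d-1}\nu^{j/d}\le h(\nu)-h(3\nu/4)
$$

leaves in total. The last inequality uses $1-(3/4)^u\ge u/4$ for $0\le u\le1$.

*Step 2: Recursion.* Promote $c$ in both trees, obtaining $U=c(U_1,U_2)$ and $U'=c(U_1',U_2')$. By Lemma 1(a), each promotion loses a factor of at most $\lambda^{h(\nu)-h(3\nu/4)}$.

Exchanging the two trees if necessary, assume $w(U_1')\ge w(U_1)$. Use the induction hypothesis to convert $U_1$ into $U_1'$, and then $U_2$ into $U_2'$. During the first conversion, $w\ge\lambda^{-h(3\nu/4)}w(U)$. During the second,

$$
w\ge\lambda^{-h(3\nu/4)}\,w(U_1')\min\{w(U_2),w(U_2')\}\ge\lambda^{-h(3\nu/4)}\min\{w(U),w(U')\}.
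$$

Reversing the promotion from $T'$ completes the path and the induction.

*Step 3: The full grid.* For $0\le i\le d-2$ we have $(d-1)/(d-1-i)\le i+1$. Since $m\ge2$,

$$
h(m^d)\le\frac{32\,m^{d-1}}{d-1}\sum_{i\ge0}(i+1)2^{-i}\le\frac{256\,m^{d-1}}{d}.\qquad∎
$$

#### A.1.6 Proof of Lemma 6 (Pinwheels)

*Step 1: The pattern.* We start from the classical pinwheel, a rectangular partition that no tree realizes. For integers $1\le q,r<m/2$, divide $[m]^2$ into four arms

$$
\begin{aligned}
B_1&=[1,m-r]\times[1,q],&B_2&=[m-r+1,m]\times[1,m-q],\\
B_3&=[r+1,m]\times[m-q+1,m],&B_4&=[1,r]\times[q+1,m],
\end{aligned}
$$

and the central box $B_0$. With feature 1 horizontal, the layout is

$$
\begin{matrix}4&3&3\\4&0&2\\1&1&2\end{matrix}
$$

Extend each region over the remaining features. We will place $\kappa$ rods along feature 1 in each of $B_1,B_3$, and $2\kappa$ rods along feature 2 in each of $B_2,B_4$. Each rod runs the length of its arm.

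Every split on feature 1 cuts $B_1$ or $B_3$, so it cuts $\kappa$ or $2\kappa$ rods. Every split on feature 2 cuts $B_2$ or $B_4$, so it cuts at least $2\kappa$ rods. In all the cases below, $2\kappa<m^{d-1}$.

*Step 2: Placing the rods.* For the first family take $q=r=\lfloor m/3\rfloor$, so that $m/5\le q\le m/3$. If $d=2$, each arm has room for $q\ge2\kappa$ rods.

If $d\ge3$, place the rods of Step 1 in the region $x_3\le q$. There each arm has room for $q^2m^{d-3}\ge m^{d-1}/25\ge2\kappa$ rods. The center $B_0$ contains at least as many complete lines along feature 3. Make all of these lines rods.

Divide the features $4,\dots,d$ into sets $J,J'$ whose sizes differ by at most one. If $J$ is nonempty, cut $B_2\cap\{x_3>q\}$ into slices by fixing all coordinates outside $J$. There are $q(m-q)^2m^{|J'|}\ge|J|$ slices. Distribute them as evenly as possible among the features in $J$, and fill each slice with complete lines along its feature.

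Each feature receives at least a fraction $1/(2|J|)\ge1/d$ of the slices, and each slice holds $m^{|J|-1}$ lines. The feature thus receives at least

$$
\frac{q(m-q)^2m^{d-4}}{d}\ge\frac{4\,m^{d-1}}{45\,d}\ge2\kappa
$$

rods, all of which are cut by every split on that feature. Treat $J'$ in the same way inside $B_4\cap\{x_3>q\}$. Properties 1 and 2 follow.

For the second family take $d=2$, $m=4\kappa+1$, $q=\kappa$ and $r=2\kappa$. The $6\kappa$ rods fill the arms, and the center has $2\kappa+1$ points. This gives $8\kappa+1$ pieces.

*Step 3: Two trees.* Split the root at $x_1\le r$. This breaks one link in each rod of $B_1$ and no other link. Split the left side at $x_2\le q$. On the right side, split off $B_3$, then $B_2$, then $B_0$.

If $d\ge3$, also split each arm, or part of an arm, at $x_3\le q$, and then separate the slices of Step 2. None of the splits below the root breaks a link.

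In each resulting box, all rods are parallel. Split the box into lines along their direction, and then split each line between pieces. The result is a correct tree that breaks exactly $\kappa$ links.

The pattern of regions is invariant under a half turn. So the same construction works from the root $x_1\le m-r$, which cuts $B_3$ in place of $B_1$. The two roots differ because $r<m/2$. ∎

#### A.1.7 Proof of Lemma 7 (Short detours)

Induct on the number of points in the box. If $s=1$, prune $T$ to a leaf.

Otherwise $T$ has a root split. By restricting $T^\star$, each of its two child boxes has a correct tree with at most $s$ leaves. Use the induction hypothesis to replace the two subtrees of $T$, one after the other, by smallest correct trees. This stays within the stated bound and ends at a tree with $b\le\min\{|T|,2s\}$ leaves.

Now promote the root split of $T^\star$. Each new subtree has at most $b$ leaves, and the total never exceeds $2b\le|T|+2s\le|T|+4(s-1)$.

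The two subtrees of $T^\star$ are smallest correct trees on their boxes. Let their sizes be $s'\le s''$, so that $s'+s''=s$ and $s'\le s/2$. Convert the side with target size $s'$ first. By induction, the number of leaves stays at most

$$
2b+4(s'-1)\le|T|+2s+(2s-4)=|T|+4(s-1).
$$

Then convert the other side. The number of leaves stays at most $s'+b+4(s''-1)\le|T|+4(s-1)$. ∎

### A.2 Proof details for Section 4

For a tree on $[m]$, let $|v|$ be the number of points at node $v$, and put

$$
\rho(T)=\prod_{v\text{ internal}}\frac1{|v|-1}.
$$

We use the representation of search trees by priority orders (Seidel & Aragon, 1996). An ordering of all $m-1$ thresholds is *compatible* with $T$ if the threshold at each internal node comes first among those that cut that node.

In a uniform ordering, a given threshold comes first with probability $1/(m-1)$. Given this, the orders on its two sides are independent and uniform. By induction, $\rho(T)$ is the fraction of orderings compatible with $T$.

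An ordering is compatible with at most one tree that uses a given set of thresholds. It is compatible with exactly one full tree, so $\rho$ sums to one over the full trees.

#### A.2.1 Proof of Lemma 8 (Congestion of promotion)

Let $I(T)$ be the set of thresholds used by $T$. This set determines the leaves. Since $\beta=0$, we have $\pi(T)\propto\rho(T)\,u(I(T))$, where

$$
u(I(T))=\alpha^{|I(T)|}(1-\alpha)^{\#\{\text{leaves with more than one point}\}}\,w(T).
$$

By Lemma 1(a),

$$
u(I)\le\frac{\lambda}{\alpha(1-\alpha)}\,u(I\cup\{k\}). \tag{3}
$$

If $k\notin I(U)$, the only promotion that visits $U$ is the one that starts there, and the claim is immediate. So assume $k\in I(U)$, and suppose the promotion from $T$ visits $U$. Then $I(T)$ is $I(U)$ or $I(U)\setminus\{k\}$. Moreover, $U$ arises from $T$ by promoting $k$ to the top of the subtree at some node $v$ that $k$ cuts.

Take an ordering compatible with $T$. Move $k$ to the position just after the threshold of the parent of $v$, or to the front if $v$ is the root. The new ordering is compatible with $U$:

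- The thresholds at the ancestors of $v$ still precede $k$.
- Every threshold that cuts $v$ came after the parent's threshold, so $k$ is now first among them.
- Every other internal node of $U$ has the same threshold as a node of $T$ containing it, and is not cut by $k$.

At most $m-1$ orderings give the same result under this operation, because only $k$ has moved. For each of the two possible sets $I(T)$, the original ordering determines $T$. Counting orderings therefore gives $\sum_T\rho(T)\le(m-1)\rho(U)$ in each of the two cases. Combining this with (3) proves the lemma. ∎

#### A.2.2 Proof of Lemma 9 (Lopsided trees are rare)

Let $F_\delta(\ell)$ be the prior probability that a node with $\ell$ points at depth $\delta$ is split down to single points. Then $F=F_0$, $F_\delta(1)=1$, and for $\ell\ge2$,

$$
F_\delta(\ell)=\frac{\alpha(1+\delta)^{-\beta}}{\ell-1}\sum_{j=1}^{\ell-1}F_{\delta+1}(j)\,F_{\delta+1}(\ell-j). \tag{4}
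$$

Write $z=\log F$.

*Step 1: Two estimates on $F$.* Given a full tree on $[\ell]$, add the point $\ell+1$ to its last leaf and split that leaf. This map is injective. The internal nodes on the rightmost branch have distinct sizes in $\{2,\dots,\ell\}$, so their prior factors change in total by $\prod(|v|-1)/|v|\ge1/\ell$. The new split has probability at least $\alpha\ell^{-\beta}$. Hence

$$
F(\ell+1)\ge\alpha\,\ell^{-1-\beta}F(\ell), \tag{5}
$$

which gives $F(m)\ge e^{-Cm\log m}$.

Fewer than $2^D$ nodes have depth below $D$, and $\rho$ sums to one over the full trees. So $F(\ell)\le(1+D)^{-\beta(\ell-1-2^D)}$ for every integer $D\ge0$. Since $\beta>0$,

$$
z(\ell)/\ell\to-\infty. \tag{6}
$$

*Step 2: Choice of $m$.* Fix $\xi\in(\gamma,1)$. By (6), for each $\theta>0$ the function $z(\ell)+\theta\ell-\ell^\xi$ has a maximizer $\ell_\theta$. Any fixed $\ell$ is beaten by $\ell+1$ once $\theta$ is large, so $\ell_\theta\to\infty$ as $\theta\to\infty$.

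Let $m$ be the odd member of $\{\ell_\theta,\ell_\theta+1\}$. By (5), the value at $m$ is within $C\log m$ of the maximum, where $C$ does not depend on $\theta$. Thus, for all $\ell\ge1$,

$$
z(\ell)\le z(m)-\theta(\ell-m)+\ell^\xi-m^\xi+C\log m. \tag{7}
$$

*Step 3: Replication.* We compare a subtree with a tree made of copies of it, as in the chessboard estimates of Fröhlich and Lieb (1978). Keeping only the middle term in (4), once or twice, gives

$$
F_1(j)^2\le Cj\,F(2j),\qquad F_2(j)^4\le Cj^3F(4j).
$$

Consider the full trees $c(c'(T_1,T_2),T_3)$ whose three subtrees have sizes $i,j,k$, where $i+j+k=m$. Their prior mass is at most

$$
F_2(i)F_2(j)F_1(k)\le Cm^2\exp\Big(\tfrac14z(4i)+\tfrac14z(4j)+\tfrac12z(2k)\Big).
$$

Apply (7) to each term. The terms in $\theta$ cancel because $i+j+k=m$. The mass is therefore at most

$$
m^{C}F(m)\exp\Big(\tfrac14(4i)^\xi+\tfrac14(4j)^\xi+\tfrac12(2k)^\xi-m^\xi\Big).
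$$

By strict concavity of $t\mapsto t^\xi$, the last exponent is negative unless $4i=4j=2k$, which is impossible when $i\ge k$. The exponent is homogeneous of degree $\xi$, and the set of nonnegative proportions $(i,j,k)/m$ with $i\ge k$ is compact. On that set the exponent is therefore at most $-\eta m^\xi$, for some $\eta=\eta(\xi)>0$.

Summing over sizes and mirror images bounds the lopsided mass by $2m^{C+2}e^{-\eta m^\xi}F(m)$. Since $\xi>\gamma$, this is at most $e^{-2m^\gamma}F(m)$ for all large $m$ chosen in Step 2. ∎
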